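# Overlap Is Free: Sliding-Window SVD and Locally Low-Rank Modeling at the Cost of Disjoint Patches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally low-rank (LLR) methods shrink the singular values of every patch of an image series. With patches of $b$ pixels, using all overlapping patches takes $b$ times as many singular value decompositions (SVDs) as using one tiling. We show that this factor can be avoided. For $m$ frames of an $n$-pixel planar image, we compute all singular values of all patches, apply arbitrary patch-dependent shrinkage, and aggregate the results, in $\tilde O(nbm)$ operations. This is the cost of copying the patches out of the image, and for $m\ge b$ it is the classical cost of one tiling. No assumption on ranks or spectral gaps is made, and the dependence on accuracy is polylogarithmic. For soft thresholding we also attain the exponent of matrix multiplication, which is optimal. As a consequence, for $m\ge b$ the proximal operator of the overlapping nuclear norm can be computed to accuracy $\epsilon$, on every input, at the cost of $\tilde O(1/\epsilon)$ tilings. This is below the lower bound for methods that use each tiling as a black box, and the factor $1/\epsilon$ is necessary for algorithms that only communicate between neighboring patches.**

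## I. Introduction

Many methods for denoising and reconstructing image series rely on the observation that a small patch, followed across frames, forms a matrix of nearly low rank. Examples in magnetic resonance imaging (MRI) include blockwise singular value thresholding (B-SVT) [2], Marchenko–Pastur PCA (MP-PCA) [3], patchwise optimal shrinkage [4], and the convex LLR estimator studied by Gu, Trzasko and Banerjee [1]. All of them face the same trade-off. Disjoint patches are cheap but leave block artifacts, while overlapping patches restore translation invariance at the price of one SVD per pixel. For wavelets, a fast algorithm handles all shifts at a logarithmic overhead [6]. For LLR models, the usual remedy is to skip most shifts or draw them at random [5].

Let $X\in\mathbb R^{n\times m}$ hold $m$ frames of an image on a cyclic $d$-dimensional grid with $n$ pixels. We take $d=2$ unless stated otherwise. Each pixel $s$ is the origin of a patch $\mathcal G_s=s+\{0,\dots,B-1\}^d$ of $b=B^d$ pixels, where $B\ge2$ and every side of the grid is at least $2B$. Let $Q_s$ select the rows in $\mathcal G_s$. The convex estimator of [1] is the minimizer $X^*$ of

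$$g(X)=\tfrac12\|Z-X\|_F^2+\lambda\sum_s\|Q_sX\|_* . \tag{1}$$

The one-pass methods evaluate a sliding spectral filter

$$\sum_s Q_s^TQ_sX\,V_s\,\mathrm{diag}(c_s)\,V_s^T , \tag{2}$$

where $V_s$ holds the right singular vectors of $Q_sX$ and the gains $c_s\in[-1,1]^m$ are chosen from the singular values. An important case is

$$\mathrm{BSVT}_\tau(X)=\frac1b\sum_sQ_s^T\,\mathrm{SVT}_\tau(Q_sX), \tag{3}$$

where $\mathrm{SVT}_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$.

The dual projected gradient method (D-PGD) of [1] solves (1) at a geometric rate under a nondegeneracy condition. Each of its iterations decomposes $n$ patches, and its dual variables occupy $b$ times the memory of the data. In this paper, we ask whether the cost of overlap is inherent, and show that for $m\ge b$ it is not.

Our main result (Theorem 2) evaluates (2), together with every singular value of every patch, in $\tilde O(nbm)$ operations. The singular vectors are never formed. The key observation is that the sum of the filters of many nearby patches commutes, up to a low-rank term, with the Gram matrix of the pixels that they share. This holds even when every patch uses different gains.

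For (3) we give a deterministic algorithm that runs at the speed of matrix multiplication (Theorem 8). We then solve (1) with $O(1/\epsilon)$ evaluations of (3), using no dual variables and no nondegeneracy condition (Theorem 9). Table I summarizes the gains. Here $\omega\in(2,3]$ is any exponent such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

| Task | Earlier methods | This paper |
|---|---|---|
| All spectra, and the filter (2) | $b^3$, or $b^\omega$ | $b^2$ |
| B-SVT (3) | $b^\omega$ | $b^{\omega-1}$ |
| Proximal operator (1) | $b^{\omega-1}\min\{\epsilon^{-2},\,b+\sqrt b/\epsilon\}$ | $b^{\omega-1}/\epsilon$ |

TABLE I: Operations per pixel for $m=\Theta(b)$, up to logarithms. One tiling costs $b^{\omega-1}$ per pixel, which is $b^2$ with classical multiplication.

We count arithmetic operations, comparisons and square roots. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$, the inverse accuracy, and the ratio of the data to the threshold. We treat real data. The real representation of complex data doubles the numbers of rows and columns.

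Section II gives the sliding SVD algorithm, and Section III gives the faster algorithm for B-SVT. Section IV compares them with earlier work. Section V applies them to (1), Section VI proves two lower bounds, and Section VII concludes.

## II. Algorithms for Sliding-Window SVD

### A. The Shift Tree

Partition the origins into $O(n/b)$ boxes with sides at most $B$. Split each box recursively, halving every side of length greater than one as evenly as possible, until single origins remain. For a node $v$ with set of origins $S_v$, define its *core*, *hull* and *rim* by

$$C_v=\bigcap_{s\in S_v}\mathcal G_s,\qquad H_v=\bigcup_{s\in S_v}\mathcal G_s,\qquad R_v=H_v\setminus C_v ,$$

and put $k_v=|R_v|$. Above each top box we add a *root* with the same origins and hull, but with an empty core, so that its rim is its hull.

The resulting trees have depth $h=O(\log B)$. Every node has at most $2^d$ children and at most $b$ origins. A leaf $s$ has core $\mathcal G_s$ and an empty rim. If $w$ is a child of $v$, then $C_v\subseteq C_w$, and the sets $I_w=C_w\setminus C_v$ and $R_w$ are disjoint subsets of $R_v$.

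*Lemma 1:* For $d=2$, we have $\sum_vk_v^2=O(nb\log B)$ and $\sum_vk_v^\omega=O(nb^{\omega-1})$. For $d=3$, we have $\sum_vk_v^2=O(nb^{4/3})$ and $\sum_vk_v^3=O(nb^2\log B)$.

*Proof:* After $i$ splits, all sides are at most $\ell=\lceil B/2^i\rceil$. There are $O(n/\ell^d)$ such nodes, and each has $k_v\le(B+\ell)^d-(B-\ell)^d=O(B^{d-1}\ell)$. This level therefore contributes $O(nB^{(d-1)p}\ell^{p-d})$ to $\sum_vk_v^p$. The roots obey the bound for $\ell=B$. Summing over the levels gives the claims. ∎

Thus it suffices to spend $\tilde O(mk_v^2)$ operations at node $v$. Near the leaves, this budget is generally too small for a dense decomposition.

### B. Sliding SVD (S-SVD)

Scale $X$ so that $\|X\|_F\le1/2$, and let $\eta\le1/2$ be the target accuracy. Put $\theta=\eta/(8bnm)$. Let $x_j\in\mathbb R^m$ be row $j$ of $X$ plus independent noise, uniform on $[-\theta,\theta]^m$. For a set $S$ of pixels, define

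$$A_S=A_\emptyset+\sum_{j\in S}x_jx_j^T,\qquad A_\emptyset=\theta\,\mathrm{diag}(1,\dots,m).$$

Then $\|x_j\|\le3/4$ and $\|A_S\|_2\le1/2$. The perturbation serves only to separate eigenvalues. We first describe the algorithm as if each step were exact.

**Downward pass.** Node $v$ holds the eigenvalues $\Lambda_v=\mathrm{diag}(\mu_1<\dots<\mu_m)$ of $A_{C_v}$. It also holds the rim vectors $u_{v,j}=V_v^Tx_j$, $j\in R_v$, where $V_v$ is the eigenbasis. At a root, $V_v=I$.

To reach a child $w$, we insert the pixels of $I_w$ one at a time, in an order fixed in advance. Each insertion is a rank-one update of a diagonal matrix, and its eigenvector matrix is stored implicitly. The product of these matrices is $P_w=V_v^TV_w$.

**Upward pass.** Let $F_s=V_s\,\mathrm{diag}(c_s)V_s^T$, and define

$$\Phi_v=V_v^T\Big(\sum_{s\in S_v}F_s\Big)V_v,\qquad y_{v,j}=V_v^T\!\!\sum_{s\in S_v:\,j\in\mathcal G_s}\!\!F_sx_j,\qquad f_v=\Phi_v\mathbf 1 . \tag{4}$$

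The *summary* of $v$ consists of $f_v$ and the vectors $y_{v,j}$ for $j\in R_v$. A pixel of $R_v$ lies in all patches of a child $w$ if it is in $I_w$, and in none if it is outside $I_w\cup R_w$. Summing over the children gives

$$y_{v,j}=\sum_{w:\,j\in R_w}P_wy_{w,j}+\sum_{w:\,j\in I_w}P_w\Phi_wP_w^T\,V_v^Tx_j,\qquad f_v=\sum_wP_w\Phi_wP_w^T\mathbf 1 . \tag{5}$$

We never form $\Phi_v$. Lemma 6 will show that the summary determines it through

$$\Phi_v=T+\mathrm{diag}(f_v-T\mathbf 1),\qquad T_{aa'}=\sum_{j\in R_v}\frac{y_{v,j}(a)\,u_{v,j}(a')-u_{v,j}(a)\,y_{v,j}(a')}{\mu_a-\mu_{a'}} \tag{6}$$

for $a\ne a'$, with $T_{aa}=0$.

**Algorithm 1** Sliding SVD (S-SVD)

1. **Initialize:** at each root, set $\Lambda_v=A_\emptyset$ and $u_{v,j}=x_j$.
2. **For** each edge $(v,w)$, from the top down:
   - Start from $\Lambda=\Lambda_v$ and $u_j=u_{v,j}$ for $j\in I_w\cup R_w$.
   - For each $i\in I_w$, factor $\Lambda+u_iu_i^T=P\Lambda'P^T$. Set $\Lambda\leftarrow\Lambda'$ and $u_j\leftarrow P^Tu_j$ for all $j$.
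   - Store $\Lambda_w=\Lambda$ and $u_{w,j}=u_j$ for $j\in R_w$.
3. Output the spectra $\Lambda_s$. Choose the gains $c_s$ and set $f_s=c_s$.
4. **For** each internal node, from the bottom up, compute its summary by (5), applying each $\Phi_w$ by (6).
5. Output the matrix whose row $j$ is the sum of $y_{v,j}$ over the roots $v$ with $j\in H_v$.

### C. Accuracy and Complexity of S-SVD

*Theorem 2:* Let $\|X\|_F\le1/2$ and $0<\eta\le1/2$. Algorithm 1 can be implemented in $\tilde O(nbm)$ operations for $d=2$, and in $\tilde O(nb^{4/3}m)$ operations for $d=3$. With probability at least $1-\eta$, there are orthogonal matrices $V_s$ such that the following hold.

(i) The computed spectra satisfy $\|V_s\Lambda_sV_s^T-(Q_sX)^T(Q_sX)\|_2\le\eta$ for every $s$.

(ii) For all gains $c_s\in[-1,1]^m$, which may depend on all the computed spectra, the output is within $\eta$ of (2) in Frobenius norm.

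This is the guarantee obtained by running a backward stable eigensolver separately on the Gram matrix of each patch.

*Proof:* Let $\mathcal S$ be the family of pixel sets reached during the insertions, including $\emptyset$. Each is a prefix of the insertion order of some patch, so at most $nb$ of them are nonempty. Put

$$\beta=\frac{\eta\theta}{nb^2m^{3/2}},\qquad\gamma=\frac{\theta\beta}{18b}.$$

We first show that every update is well conditioned. The argument adapts the interlacing method of [9].

*Lemma 3:* With probability at least $1-\eta$, the following holds for all $S\in\mathcal S$. Consecutive eigenvalues of $A_S$ differ by at least $3\gamma$. If pixel $i$ is inserted into $S$, then $|z^Tx_i|\ge3\gamma$ for every unit eigenvector $z$ of $A_S$.

*Proof:* For $S\in\mathcal S$ and $j\in S$, choose an orthonormal eigenbasis of $A_{S\setminus j}$ independently of $x_j$. Each basis vector $z$ has a coordinate of magnitude at least $m^{-1/2}$, so $\Pr(|z^Tx_j|<\beta)\le\beta\sqrt m/\theta$. There are at most $nb^2m$ triples $(S,j,z)$. Hence, with probability at least $1-\eta$, we have $|z^Tx_j|\ge\beta$ for all of them.

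On this event, let $\nu\le\nu'$ be consecutive eigenvalues of $A_S$, where $S\neq\emptyset$. Let $p,p'$ be corresponding orthonormal eigenvectors, and put $\kappa=\nu'-\nu$. For each $j\in S$, interlacing gives an eigenvalue $\mu\in[\nu,\nu']$ of $A_{S\setminus j}$, with basis vector $z$. The identity

$$(\nu-\mu)\,z^Tp=(z^Tx_j)(x_j^Tp)$$

gives $|x_j^Tp|\le\kappa/\beta$, and likewise $|x_j^Tp'|\le\kappa/\beta$. It follows that

$$\|(A_\emptyset-\nu I)p\|\le b\kappa/\beta,\qquad\|(A_\emptyset-\nu I)p'\|\le2b\kappa/\beta .$$

So $A_\emptyset-\nu I$ has two singular values that are at most $3b\kappa/\beta$. Its second smallest singular value is at least $\theta/2$, and therefore $\kappa\ge\theta\beta/(6b)=3\gamma$. For $S=\emptyset$, the gaps equal $\theta\ge3\gamma$.

The spectra are thus simple, so unit eigenvectors are unique up to sign. The second claim follows from the triples $(S\cup\{i\},i,z)$ and $\beta\ge3\gamma$. ∎

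The next two lemmas are standard in substance [7], [8], [10]. We prove the versions that we need.

*Lemma 4:* Let $\mu_1,\dots,\mu_m,\nu_1,\dots,\nu_m\in[-2,2]$, with each $|\mu_a-\nu_c|$ either zero or at least $\rho$. For $r\in\{1,2\}$ and $p\in\mathbb R^m$, the $m$ sums

$$\sum_{a:\,\mu_a\ne\nu_c}\frac{p(a)}{(\mu_a-\nu_c)^{r}},\qquad c=1,\dots,m,$$

can be computed to error $\xi\|p\|_1$ in $m\,\mathrm{polylog}(m/\rho\xi)$ operations.

*Proof:* Subdivide $[-2,2]$ dyadically until the intervals are shorter than $\rho/2$. Assign each pair with $\mu_a\ne\nu_c$ to the first level at which their intervals are neither equal nor adjacent. At each level, a target $\nu_c$ is then paired with all sources $\mu_a$ in at most three intervals.

The Taylor series of the kernel about the center of such an interval converges with ratio at most $1/3$, so $O(\log(1/\rho\xi))$ terms suffice. At each level, we compute that many moments of every nonempty source interval and evaluate at most three series per target. ∎

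*Lemma 5:* Let $\Lambda=\mathrm{diag}(\mu_1<\dots<\mu_m)$ have gaps at least $\gamma$ and norm at most $1$. Let $\|u\|\le1$ and $|u(a)|\ge\gamma$ for all $a$. There is an exact eigendecomposition $\Lambda+uu^T=P\Lambda'P^T$ for which $m\,\mathrm{polylog}(m/\gamma\xi)$ operations suffice to compute $\Lambda'$ to error $\xi$, and to compute $Pp$ or $P^Tp$ to error $\xi\|p\|$ for any given $p$.

*Proof:* The eigenvalues $\nu_c$ are the roots of

$$\psi(\nu)=1+\sum_a\frac{u(a)^2}{\mu_a-\nu}.$$

There is one in each interval $(\mu_c,\mu_{c+1})$ and one in $(\mu_m,\mu_m+1]$. The eigenvector matrix is

$$P_{ac}=\frac{u(a)}{(\mu_a-\nu_c)\sqrt{\psi'(\nu_c)}} . \tag{7}$$

If a root $\nu$ is within $\gamma/2$ of $\mu_a$, then all other poles are at least $\gamma/2$ away, so $u(a)^2/|\mu_a-\nu|\le1+2/\gamma$. Hence every root is at least $\rho=\gamma^3/3$ from every pole.

Remove the open $\rho$-neighborhoods of the poles from the intervals. On what remains, $\gamma^2/9\le\psi'\le\rho^{-2}$. Bisect all $m$ intervals simultaneously, evaluating $\psi$ to error $\xi'$ by Lemma 4. If a computed value exceeds $\xi'$ in magnitude, its sign is correct. Otherwise the current point is within $18\xi'/\gamma^2$ of the root, and we stop on that interval.

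On the search intervals, the entries (7) are $\gamma^{-O(1)}$-Lipschitz in $\nu_c$. Their normalizing factors, and the products with $P$ and $P^T$, are again sums of the kind in Lemma 4. Taking $\xi'=\xi(\gamma/m)^{O(1)}$ and $O(\log(1/\xi'))$ bisection rounds proves the lemma. ∎

*Analysis of the downward pass.* We run every update at a tolerance $\xi$, chosen below, such that $e:=b^2\xi\le\gamma^2$. From now on, $\Lambda$ and $u_j$ denote the computed quantities. We let $P$ be the exact orthogonal matrix that Lemma 5 associates with them, and $V$ the product of the matrices $P$ so far. This defines exactly orthogonal matrices $V_v$ and $P_w$. We use these in (4), so (5) remains exact.

We claim that after $t\le b$ insertions, with current set $S$,

$$\|u_j-V^Tx_j\|\le t\xi,\qquad\|\Lambda-V^TA_SV\|_2\le t^2\xi . \tag{8}$$

This is clear for $t=0$. Suppose that it holds and pixel $i$ is inserted next. Then $\|u_j\|\le1$ and $\|\Lambda\|_2\le1$. By Lemma 3 and Weyl's inequality, $\Lambda$ has gaps at least $3\gamma-2e\ge\gamma$.

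The $a$-th coordinate vector is an approximate eigenvector of $V^TA_SV$, with residual at most $e$ at $\mu_a$. All eigenvalues other than the $a$-th are at least $2\gamma$ from $\mu_a$, so this vector is within $e/\gamma$ of a true unit eigenvector. Lemma 3 then gives $|u_i(a)|\ge3\gamma-e/\gamma-e\ge\gamma$.

Thus Lemma 5 applies. Since $P$ is orthogonal, the vector errors grow by at most $\xi$, and the matrix error becomes at most $t^2\xi+2t\xi+\xi=(t+1)^2\xi$. This proves (8).

The random perturbation has Frobenius norm at most $\eta/(8b)$, and $\|A_\emptyset\|_2\le\eta/8$. Hence $A_{\mathcal G_s}$ is within $\eta/2$ of $(Q_sX)^T(Q_sX)$, and (8) proves (i). An edge below $v$ needs at most $k_v$ updates, each applied to at most $k_v$ vectors, so it costs $\tilde O(mk_v^2)$ operations.

*Analysis of the upward pass.* The following lemma is the main step.

*Lemma 6:* Suppose that each vector in the summary of $v$ is known to error $\varepsilon\le1$. Then $\Phi_vp$ can be computed in $\tilde O(m(k_v+1))$ operations, with error at most $(mb/\gamma)^{O(1)}(\varepsilon+\xi)\|p\|$.

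*Proof:* Whatever the gains, $F_s$ commutes with $V_s\Lambda_sV_s^T$ and has norm at most $1$. By (8),

$$\|A_{\mathcal G_s}F_s-F_sA_{\mathcal G_s}\|_2\le2e .$$

For $s\in S_v$, substitute $A_{\mathcal G_s}=A_{C_v}+\sum_{j\in\mathcal G_s\cap R_v}x_jx_j^T$. Sum over $s\in S_v$, change to the basis $V_v$, and use (8) with $\|\Phi_v\|_2\le b$. Writing $\bar u_j=V_v^Tx_j$, we obtain

$$\Lambda_v\Phi_v-\Phi_v\Lambda_v=\sum_{j\in R_v}\big(y_{v,j}\bar u_j^T-\bar u_jy_{v,j}^T\big)+E,\qquad\|E\|_2\le4be . \tag{9}$$

Entry $(a,a')$ of the left side is $(\mu_a-\mu_{a'})(\Phi_v)_{aa'}$. Let $T$ be given by (6), using the computed vectors. Since $\|y_{v,j}\|\le b$ and the gaps of $\Lambda_v$ are at least $\gamma$,

$$|T_{aa'}-(\Phi_v)_{aa'}|\le\frac{4be+2k_v(\varepsilon+be)}{\gamma}\qquad(a\ne a').$$

The diagonal of $\Phi_v$ equals its row sums minus its off-diagonal row sums. As $k_v\le2^db$, formula (6) therefore holds up to the stated error.

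Finally, a product with $T$ consists of $2k_v$ calls to Lemma 4, with $\nu_c=\mu_c$ and $\rho=\gamma$, together with entrywise multiplications. We need the two products $Tp$ and $T\mathbf 1$. ∎

To evaluate (5), we replace $V_v^Tx_j$ by $u_{v,j}$ and apply $P_w$, $P_w^T$ and $\Phi_w$ to $O(k_v)$ vectors. By Lemmas 5 and 6, each application costs $\tilde O(mk_v)$, so node $v$ costs $\tilde O(mk_v^2)$.

Let $\varepsilon_v$ be the largest error in the summary of $v$. An application of $P_w$ or $P_w^T$ has relative error at most $2b\xi$. Hence there is $K=(mb/\gamma)^{O(1)}$ such that

$$\varepsilon_v\le K\big(\xi+\max_w\varepsilon_w\big),$$

provided that the errors of the children are at most $1$. The leaves have no error, so $\varepsilon_v\le(2K)^h\xi$ everywhere, provided that this bound is at most $1$. Note that errors are amplified once per level of the tree, rather than once per insertion. We choose

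$$\xi=\min\Big\{\frac{\gamma^2}{b^2},\ \frac{\eta}{2nb\,(2K)^h}\Big\}.$$

Then $\log(1/\xi)=O(\log B\cdot\log(nm/\eta))$, so no step requires more than polylogarithmically many digits of accuracy.

At a root $V_v=I$, and each pixel lies in at most $b$ root hulls. The output is therefore within $\eta/2$ of the matrix with rows $\sum_{s:\,j\in\mathcal G_s}F_sx_j$. Replacing the $x_j$ by the unperturbed rows changes this matrix by at most $\eta/8$. This proves (ii). The total cost is $\tilde O(m\sum_vk_v^2)$, and Lemma 1 completes the proof of Theorem 2. ∎

If the gains of each patch depend only on its own spectrum, the two passes can be merged into a depth-first traversal. This needs $\tilde O(bm)$ memory beyond the input and output.

## III. Scalable B-SVT Updates

When all patches use the same threshold, we can avoid eigenvalues altogether.

### A. Sums of Resolvents

*Lemma 7:* For $\zeta\in\mathbb C\setminus\mathbb R$, the matrix

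$$\sum_sQ_s^T\,(Q_sXX^TQ_s^T-\zeta I)^{-1}Q_sX$$

can be computed exactly in $O\big(nb^{\omega-2}(b+m)+\sum_vk_v^\omega\big)$ operations.

*Proof:* Write $M[J]$ for a principal submatrix. We attach to each node a complex symmetric matrix $M_v$ indexed by $R_v$. At a root, $M_v=(XX^T-\zeta I)[H_v]$. For a child $w$ of $v$, write

$$M_v[I_w\cup R_w]=\begin{pmatrix}E_w&U_w\\U_w^T&G_w\end{pmatrix},\qquad M_w=G_w-U_w^TE_w^{-1}U_w,\qquad L_w=\begin{pmatrix}-E_w^{-1}U_w\\I\end{pmatrix}.$$

All principal minors at a root are nonzero, because $\zeta$ is not real. The children inherit this property, since $\det M_v[I_w\cup J]=\det E_w\det M_w[J]$ for $J\subseteq R_w$. In particular, $E_w$ can be inverted by recursive block elimination in $O(k_v^\omega)$ operations.

Define $W_v=\sum_{s\in S_v}M_v[\mathcal G_s\cap R_v]^{-1}$, padding matrices with zeros where necessary. At a leaf this is the empty matrix. For $s\in S_w$ we have $\mathcal G_s\cap R_v=I_w\cup(\mathcal G_s\cap R_w)$. Summing the block inversion formula over $s$ gives

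$$W_v=\sum_w\big(|S_w|\,E_w^{-1}+L_wW_wL_w^T\big). \tag{10}$$

One downward pass and one upward pass thus compute all $W_v$ in $O(\sum_vk_v^\omega)$ operations.

The required matrix is the sum, over the roots, of $W_v$ times the rows of $X$ in $H_v$. This product, and the formation of $M_v$, cost $O(b^{\omega-1}(b+m))$ at each of the $O(n/b)$ roots. ∎

### B. Thresholding by Rational Approximation

*Theorem 8:* Let $\|X\|_F\le1$ and $\tau>0$. Then $\mathrm{BSVT}_\tau(X)$ can be computed deterministically, to Frobenius error $\eta$, in $O(nb^{\omega-2}(b+m)\log^2(n/\eta))$ operations. For $d=3$, it can be computed in $\tilde O(nb(b+m))$ operations with classical multiplication.

*Proof:* We may assume $\tau\le1$, since otherwise the answer is zero. We use a standard trapezoidal approximation of $|x|$ [12]. For $\alpha\in(0,1]$, put $t_k=e^{k\alpha}$. For $x\ne0$, Poisson summation gives

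$$\frac{2\alpha}\pi\sum_{k\in\mathbb Z}\frac{t_k|x|}{x^2+t_k^2}=\frac\alpha\pi\sum_{k\in\mathbb Z}\mathrm{sech}(k\alpha-\log|x|)=1+2\sum_{l\ge1}\mathrm{sech}\Big(\frac{\pi^2l}\alpha\Big)\cos\frac{2\pi l\log|x|}\alpha .$$

Multiply by $|x|$ and keep the $O(\alpha^{-2})$ terms with $|k|\le\pi^2/\alpha^2$. The omitted tails are bounded by geometric series, because $tx^2/(x^2+t^2)\le\min\{t,x^2/t\}$. Uniformly for $|x|\le2$, we get

$$|x|=\frac{2\alpha}\pi\sum_{|k|\le\pi^2/\alpha^2}\Big(t_k-\frac{t_k^3}{x^2+t_k^2}\Big)+O(e^{-\pi^2/\alpha}).$$

Substitute this into $(\sigma-\tau)_+=\sigma-\frac12(|\sigma+\tau|-|\sigma-\tau|)$. With $\zeta_k=(\tau+\mathrm i t_k)^2\notin\mathbb R$, we obtain, for $\sigma\in[0,1]$,

$$(\sigma-\tau)_+=\sigma-\frac{2\alpha}\pi\sum_{|k|\le\pi^2/\alpha^2}t_k^2\,\mathrm{Im}\frac{\sigma}{\sigma^2-\zeta_k}+O(e^{-\pi^2/\alpha}). \tag{11}$$

Applying $\sigma\mapsto\sigma/(\sigma^2-\zeta)$ to the singular values of a matrix $M$ gives $(MM^T-\zeta I)^{-1}M$. So each term of (11), summed over all patches, is one call to Lemma 7. Choose $1/\alpha=\Theta(\log(n/\eta))$ so that each patch has Frobenius error at most $\eta/n$. Lemma 1 gives the cost. ∎

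## IV. Alternative Algorithms for Overlapping Patches

### A. One Decomposition per Patch

Direct evaluation of (2) costs $O(nbm\min\{b,m\})$. Gram matrices can be shared between patches, but $n$ eigenproblems remain. For $m=\Theta(b)$, each costs $O(b^3)$ classically, or $\tilde O(b^\omega)$ by [13]. Updating a full eigenbasis as the window slides takes $2B$ rank-one changes, or $\tilde O(b^{5/2})$ operations per pixel with the tools of [8].

Partial SVDs, as used in [1], help when few singular values survive thresholding. Their cost grows with the rank and depends on spectral gaps, and they do not return the full spectra used by MP-PCA. To our knowledge, no earlier algorithm evaluates (2) or (3) to high accuracy at the cost of polylogarithmically many tilings.

### B. Accelerated and Randomized Splitting

When $B$ divides the sides of the image, the penalty in (1) is a sum of $b$ tiling penalties, each with a closed-form proximal operator. For the accuracy $\epsilon$ defined in Section V, accelerated dual gradient [14] processes $O(b/\epsilon)$ tilings. Stochastic methods process $O(\epsilon^{-2})$, and accelerated randomized methods process $\tilde O(b+\sqrt b/\epsilon)$.

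Woodworth and Srebro [15] showed that, for small $\epsilon$, the last bound is optimal up to logarithms for general sums accessed through gradient and proximal oracles. Theorem 9 goes below it by sharing linear algebra between tilings.

### C. Related Fast Algorithms

Several of our ingredients have precedents. Fast implicit products with the eigenvectors of rank-one updates appear in [8], [16]. Equation (9) is a displacement equation of Cauchy type [11], and random perturbation is used to create eigenvalue gaps in [13]. Sharing the common core of nearby windows is used in median filtering [17]. Recursive Schur complements are used to answer many inverse queries in [18], and pole expansions are combined with selected inversion in [19].

The contribution here is to aggregate the spectral filters of different patches through (9) and (10), at a cost governed by the rim alone.

## V. Application: LLR Denoising and Reconstruction

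**Formulation.** Put $q=\min\{b,m\}$ and $\Delta=\lambda\sqrt{bnq}$. The optimality conditions for (1) give $Z-X^*=\sum_sQ_s^TY_s$ with $\|Y_s\|_2\le\lambda$. Since $\sum_sQ_s^TQ_s=bI$, we have $\|Z-X^*\|_F\le\Delta$.

We say that $X$ has *accuracy* $\epsilon$ if $\|X-X^*\|_F\le\epsilon\Delta$. For noise of standard deviation $\sigma$, the usual calibration is $\lambda b\asymp\sigma(\sqrt b+\sqrt m)$, which gives $\Delta\asymp\sigma\sqrt{nm}$. Then $\epsilon$ is the root mean square error in units of the noise level.

*Theorem 9:* For every $Z$, $\lambda>0$ and $\epsilon\in(0,1)$, accuracy $\epsilon$ is reached with $O(1/\epsilon)$ approximate evaluations of B-SVT and $O(1)$ stored $n\times m$ matrices. The total cost is $\tilde O(nb^{\omega-2}(b+m)/\epsilon)$ operations deterministically, or $\tilde O(nbm/\epsilon)$ operations with high probability.

The reduction uses Nesterov's smoothing [20] with a decreasing parameter, as in [22]. Huber smoothing of overlapping LLR penalties also appears in [21].

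*Proof:* For $\delta>0$, define

$$h_\delta(M)=\max_{\|Y\|_2\le1}\Big(\langle Y,M\rangle-\frac\delta2\|Y\|_F^2\Big).$$

Then $0\le\|M\|_*-h_\delta(M)\le\delta q/2$, and $\nabla h_\delta(M)=(M-\mathrm{SVT}_\delta(M))/\delta$. Let $g_\delta$ be (1) with $h_\delta$ in place of the nuclear norm. Its gradient is

$$\nabla g_\delta(X)=X-Z+\frac{\lambda b}\delta\big(X-\mathrm{BSVT}_\delta(X)\big), \tag{12}$$

which is Lipschitz with constant $L=1+\lambda b/\delta$.

We use the following case of [23, Proposition 2]. Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer $\bar X$. Accelerated gradient descent with step $1/L$, momentum $(i-1)/(i+2)$ and gradient errors $e_i$ satisfies

$$f(X_k)-f(\bar X)\le\frac{2L}{(k+1)^2}\Big(\|X_0-\bar X\|_F+\frac2L\sum_{i\le k}i\,\|e_i\|_F\Big)^2 . \tag{13}$$

Start from $X^{(0)}=Z$. In stage $j\ge1$, put $\Delta_j=2^{-j}\Delta$ and $\delta=4^{-j}\lambda b$. Take $k=12\cdot2^j$ accelerated steps on $g_\delta$ from $X^{(j-1)}$, evaluating B-SVT to error $\Delta_j/(k(k+1))$. Call the result $X^{(j)}$. We show by induction that $\|X^{(j)}-X^*\|_F\le2\Delta_j$.

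In stage $j$ we have $0\le g-g_\delta\le\Delta_j^2/2$ and $L\le2\cdot4^j$. Since $g$ is $1$-strongly convex, the minimizer of $g_\delta$ is within $\Delta_j$ of $X^*$, and hence within $5\Delta_j$ of $X^{(j-1)}$. The error term inside the parentheses in (13) is at most $\Delta_j$. Therefore

$$g_\delta(X^{(j)})-\min g_\delta\le\frac{4\cdot4^j\cdot36\,\Delta_j^2}{k^2}=\Delta_j^2 .$$

It follows that $g(X^{(j)})-g(X^*)\le\frac32\Delta_j^2$, and strong convexity completes the induction.

We stop at $j=\lceil\log_2(2/\epsilon)\rceil$, after $O(1/\epsilon)$ steps in total. By (13) and strong convexity, every query point is within $O(\Delta)$ of $Z$. So the required relative accuracy affects only the logarithmic factors, and Theorem 8 gives the first cost.

For the second cost, use Theorem 2 with gain $(1-\delta/\sqrt\mu)/b$ at eigenvalues $\mu>\delta^2$, and gain zero elsewhere. This function of $\mu$ is $\delta^{-2}$-Lipschitz. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, so parts (i) and (ii) yield B-SVT to the required accuracy. ∎

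**Missing data.** The same gradient formula applies when the data term is $\frac12\|\mathcal A(X)-y\|^2$ with $\|\mathcal A\|\le1$, as for missing entries or undersampled $k$-space. Suppose that every $X$ with $g(X)\le\min g+\Delta^2$ lies within distance $\Gamma$ of the starting point. With $\delta=\epsilon^2\lambda b$, inequality (13) gives an objective gap of at most $\epsilon^2\Delta^2$ after $O(1+\Gamma/(\Delta\epsilon^2))$ steps. Each step uses $\mathcal A$, its adjoint, and one fast B-SVT.

## VI. Optimality Results

### A. Dependence on the Patch Size

*Proposition 10:* Let $m=2b$ and $0<\varepsilon\le1/2$. One evaluation of $\mathrm{BSVT}_1$ to error $\varepsilon^4/b$, followed by $O(nb)$ operations, yields the Gram matrices $AA^T$ of $\Omega(n/b)$ arbitrary $b\times b$ matrices with $\|A\|_2\le1$, to entrywise error $O(\varepsilon^2)$.

*Proof:* Place the blocks $(I,\ \varepsilon A)$ on patches whose origins are $2B$ apart, and set all other rows to zero. No patch meets two blocks. If a patch meets a block in the rows $J$, its nonzero part $M$ satisfies $MM^T=I+\varepsilon^2(AA^T)[J]$. Hence

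$$\mathrm{SVT}_1(M)=\big(I-(MM^T)^{-1/2}\big)M=\big(\tfrac12\varepsilon^2(AA^T)[J]+O(\varepsilon^4)\big)M .$$

In the first $b$ columns of the block, entry $(j,j')$ of the output is therefore

$$\frac{N_{jj'}}{b}\Big(\tfrac12\varepsilon^2(AA^T)_{jj'}+O(\varepsilon^4)\Big),$$

where $N_{jj'}\ge1$ is the number of patches containing both pixels. Dividing by the known factor gives the claim. ∎

Any matrix product is a block of a Gram matrix. So, for $m=2b$, improving the exponent in Theorem 8 requires a faster algorithm for high-accuracy matrix multiplication.

### B. Dependence on the Accuracy

Call a deterministic algorithm *$t$-local* if its output at each pixel depends only on the input within distance $tB$ of that pixel, in the maximum norm. For example, $t$ iterations of D-PGD are $t$-local, with or without Nesterov's momentum. With exact B-SVT calls, the algorithm of Theorem 9 is $O(1/\epsilon)$-local.

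*Theorem 11:* Let $m=2$, let $t\ge1$ be an integer, and let the width of the image be a multiple of $16tB$. Every $t$-local algorithm has an input on which its distance from $X^*$ is at least $\Delta/(320t)$.

*Proof:* Put $a=\lambda B$ and $\ell=8tB$. Let $\phi$ be a triangular wave in the horizontal coordinate, with range $[-\frac12,\frac12]$ and slopes $\pm1/\ell$. Let $p\in\mathbb R^b$ be the unit vector proportional to the centered horizontal coordinate of a patch, so that $p\perp\mathbf 1$. Define

$$Y_s=\lambda\big(\mathbf 1/B,\ \phi(s)\,p\big),\qquad Z=(a\mathbf 1,\ 0)+\sum_sQ_s^TY_s .$$

Each $Y_s/\lambda$ is a subgradient of the nuclear norm at the corresponding patch of $(a\mathbf 1,0)$. Hence the solution of (1) for this input is $(a\mathbf 1,0)$.

The first column of $Z$ equals $2a$. If $\phi$ is linear on the origins of all patches containing a pixel, the second entry of that pixel is $\pm\kappa$, where

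$$\kappa=\frac{\lambda B}{\ell}\sqrt{\frac{B^2-1}{12}}\ \ge\ \frac a{32t}.$$

Now let $Z^\pm$ be the constant images with rows $(2a,\pm\kappa)$. Their solutions are $(1-a/\sqrt{4a^2+\kappa^2})\,Z^\pm$, whose second entries have magnitude at least $\kappa/2$.

In each linear piece of $\phi$, at least $\ell-3tB\ge\ell/2$ pixel columns see the same data within distance $tB$ under $Z$ as under one of $Z^\pm$. At these pixels the algorithm gives the same output on two inputs whose solutions differ by at least $\kappa/2$. Its squared errors on the three inputs therefore sum to at least $\frac n2\cdot\frac12(\kappa/2)^2$. One of the errors is at least $\kappa\sqrt{n/48}$, and this exceeds $\Delta/(320t)$ because $\Delta=a\sqrt{2n}$. ∎

All three inputs satisfy the condition of [1, Theorem 6], since $\lambda$ is not a singular value of any $Y_s+Q_sX^*$. The contraction factor in that theorem therefore cannot be bounded away from $1$ independently of the image size.

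## VII. Conclusions

For planar images with at least as many frames as pixels per patch, using all overlapping patches costs only polylogarithmically more than using one tiling. This holds for arbitrary adaptive shrinkage relative to the classical cost of a tiling, and for soft thresholding at every matrix multiplication exponent. The convex LLR estimator costs a further factor $1/\epsilon$, which local algorithms cannot avoid.

These results are asymptotic. We have not tested the algorithms, and the hidden factors may outweigh the gain for patches as small as $5\times5$. Two cases remain open. For $m\ll b$, the bound $\tilde O(nbm)$ exceeds the cost of a tiling by a factor $b/m$. For three-dimensional patches with adaptive gains, a factor $b^{1/3}$ remains.
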